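# On the Optimal Memory–Sample Tradeoff for Least Square Regression with L₁-regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, how accurately L₁-regularized least square regression can be solved from one pass over $n$ independent samples with $S$ bits of memory. The entries of the data are bounded, $\mathbb E\|x\|_2^2\le M$, and the minimizer has bounded L₁-norm. The correlations between features are arbitrary, and the dimension enters only through its logarithm. Uniformly over the regularization parameter, the optimal objective gap is**

$$\min\Big\{\frac1{\sqrt n},\frac{M^{1/3}}{n^{2/3}}\Big\}+\min\Big\{\frac1S,\frac M{S^2}\Big\}+\sqrt{\frac M{nS}} .$$

**In particular, for an accuracy $\varepsilon\le 1/M$ there is no tradeoff between the two resources. One algorithm uses as few samples as the best batch method, and only as much memory as is needed to write down an answer. For $M=1$ it attains the rate $n^{-2/3}$ with about $n^{1/3}$ bits, and all of its iterates are sparse.**

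## I. Introduction

The L₁ penalty [2] is used when there are many features and few of them are expected to matter. Online methods for it include truncated gradient [3], regularized dual averaging [4] and stochastic mirror descent [5]. They discard each sample after use, but may keep one number for each of the $d$ features. Their memory can therefore be far larger than the sparse model they are meant to produce.

Zhang and Sun [1] asked for a method that is fast, sparse and economical in space, with the design controlled only through $\mathbb E\|x\|_2^2\le M$. They smoothed the penalty, applied accelerated stochastic approximation [6], and stated a rate of order $d\ln n/\sqrt n$. Their method keeps dense vectors. This leaves a basic question: how much memory does a given accuracy require under that moment condition?

Earlier work on learning with fewer than $d$ bits falls into two groups. The first compresses the weight vector by a sketch [7], [8]. Its guarantees require isotropic features or an added L₂ penalty. The second studies prediction with expert advice [9], [10], [11], where small memory suffices if the losses are fixed in advance. The gradients of an optimization method depend on its own iterates, however, and against general adaptive losses about $\sqrt d$ bits are necessary [11].

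In this paper, we answer the question for every memory size above a polylogarithmic threshold. Up to logarithmic factors, accuracy $\varepsilon$ is attainable exactly under the following conditions.

| Accuracy | Samples | Bits | Joint condition |
|---|---|---|---|
| $\varepsilon\ge 1/M$ | $n\gtrsim \varepsilon^{-2}$ | $S\gtrsim \varepsilon^{-1}$ | $nS\gtrsim M\varepsilon^{-2}$ |
| $\varepsilon\le 1/M$ | $n\gtrsim \sqrt M\,\varepsilon^{-3/2}$ | $S\gtrsim \sqrt{M/\varepsilon}$ | none |

The second row is the main point. When $M=1$, as many as $\varepsilon^{-2}$ features are large enough to matter, and the usual greedy analysis gives a model with $\varepsilon^{-1}$ of them. We show that $\varepsilon^{-1/2}$ bits suffice for the whole computation, at no cost in samples. The rate $n^{-1/2}$ considered in [1] turns out to need about $\max\{M,\sqrt M\,n^{1/4}\}$ bits.

Our algorithm stores the features of largest second moment explicitly. All other features enter through rare random steps proposed by a small *selector*. Because these steps are rare, the gradients reveal little about the selector's random choices. We construct a selector that tolerates this amount of adaptivity.

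Section II presents the algorithm, its convergence rate and the matching lower bound. Section III compares them with related work. The proofs are in the Appendix.

## II. The Algorithm

For $\lambda\ge0$, the objective on $\mathbb R^d$ is

$$f(\theta)=g(\theta)+\lambda\|\theta\|_1,\qquad g(\theta)=\tfrac12\mathbb E(y-\langle\theta,x\rangle)^2. \tag{1}$$

We use the following assumptions.

(a) The samples are independent copies of $(x,y)$.

(b) $|y|\le1$ and $\|x\|_\infty\le1$.

(c) $\mathbb E\|x\|_2^2\le M$, where $1\le M\le d$.

(d) $f$ has a global minimizer $\theta^*$ with $\|\theta^*\|_1\le1$.

If instead $\|\theta^*\|_1\le B$ with $B\ge1$, we divide $y$ and $\lambda$ by $B$, and the upper bounds are multiplied by $B^2$. Some tail condition such as (b) is needed. Otherwise all of the signal could lie in an event of probability much smaller than $1/n$.

An *$S$-bit algorithm* reads the samples once. After each sample it replaces its state, a string of $S$ bits, by a randomized function of the state, the sample and the time. Its output $\hat\theta$ is a function of the final state. It knows $n,d,M$ and $\lambda$.

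Write $\Sigma=\mathbb E xx^\top$, $\|\Delta\|_\Sigma^2=\Delta^\top\Sigma\Delta$ and $\mathcal E(\theta)=f(\theta)-f(\theta^*)$. Optimality of $\theta^*$ gives

$$\tfrac12\|\theta-\theta^*\|_\Sigma^2\le\mathcal E(\theta). \tag{2}$$

Let $m_1\ge m_2\ge\cdots$ be the numbers $\mathbb Ex_j^2$ in decreasing order. Throughout, $U=nd$ and $\Lambda=\lceil20\ln U\rceil$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### A. A selector with small memory

The selector plays a game with $T$ rounds and $D$ indices. In round $t$ it chooses $z_t\in\mathbb R_+^D$, observes $r_t\in[-1,1]^D$, and gains $\langle r_t-\varphi\mathbf 1,z_t\rangle$. Here $\varphi\in[0,1]$ is a fixed fee.

The selector has integer parameters $N$ and $H$. We assume $TD<U$, $2\Lambda\le N\le U$ and $1\le H\le U$, and we put

$$L=144\Lambda,\qquad Q=(LDNT)^2U^{10},\qquad q=\frac1{TQH},\qquad p(k)=\frac{(1+1/N)^k}{T}.$$

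A *ticket* is a tuple $(a,i,l,b,h)$. It has a position $a\in[Q]$, an index $i\in[D]$, a copy number $l\in[N]$, a birth round $b\in[T]$ and a credit $h\in\{1/T,2/T,\dots,1\}$.

Each ticket is marked as a *worker* with probability $Lq$, and as a *scout* with probability $q$. All marks are independent. Workers determine the play and pay a price that limits their number. Scouts detect indices that deserve more workers.

**Algorithm 1** The selector.

1. Start a phase with no live tickets and with $\pi_i=1$ for all $i$.
2. In round $t$, let $z_{t,i}$ be the number of live workers of index $i$, divided by $N$. Play $z_t$ and observe $r_t$.
3. For $a=1,\dots,Q$ in order, do the following.
   - Let $k$ be the number of workers now live at positions below $a$. The *price* at $a$ is $p_t(a)=p(k)$.
   - Let $w_{t,i}(a)$ be $r_{t,i}-\varphi-p_t(a)$, rounded down to a multiple of $1/T$.
   - Add $w_{t,i}(a)$ to the counter of each live ticket with position $a$ and index $i$. The ticket *dies* if the counter is at most $0$, and *fires* if it exceeds $H$. In both cases it ceases to be live.
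   - Make each ticket $(a,i,l,t,h)$ with $l\le\pi_i$ and $h\le w_{t,i}(a)$ live, with counter $h$.
4. Increase each $\pi_i$ by the number of scouts of index $i$ that fired in this round.
5. If at least $N$ scouts have fired in this phase, the phase is *complete* and the next round starts at step 1. Otherwise it starts at step 2.

As a safeguard, if more than $N\Lambda$ workers or $2N\Lambda$ scouts are live after a round, the selector plays $0$ from then on. Thus $\|z_t\|_1\le\Lambda$ always.

Unmarked tickets serve only in the analysis. Marks are drawn at birth, and only the marked live tickets and the values $\pi_i>1$ are stored. This takes $O(N\Lambda^2)$ bits.

**Theorem 2.1:** Fix numbers $\rho_{t,i}\in[0,1]$ with $\max_i\sum_t\rho_{t,i}^2\le H^2/64$, and let $V=\sum_{t,i}\rho_{t,i}^2$. Fix a family $\mathcal F$ of at most $U^{3N}$ arrays $(r_{t,i})$, each satisfying $|r_{t,i}|\le\rho_{t,i}$. Suppose that an adversary chooses $r_t$ from $z_1,\dots,z_t$ and its own random bits, in such a way that the whole array always belongs to $\mathcal F$. Then with probability at least $1-U^{-2}$, every $z\in\mathbb R_+^D$ with $\|z\|_1\le1$ satisfies

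$$\sum_{t=1}^T\langle r_t-\varphi\mathbf 1,\,z-z_t\rangle\le17\Lambda H+\frac{576\,\Lambda V}{NH}. \tag{3}$$

The proof is in Appendix A.

### B. The algorithm for regression learning

If $\lambda\ge1$, then $0$ is a minimizer. In that case, and also when $n<C\Lambda^2$, we output $0$. Otherwise let $J=\lceil\log_2n\rceil$, and let $T$ be the largest multiple of $8$ with $(2J+1)T\le n$. Put

$$K=\min\{N,T\},\qquad G=30\Lambda,\qquad A_t=T/8+t,\qquad \alpha_t=1/A_t .$$

We first choose a set $W$ of stored features and a bound $v$ on the second moments of the others.

*Without screening*, we take $W=\emptyset$ and $v=1$.

*With screening*, we run the Misra–Gries procedure [15] on $T$ samples. For each sample, add $x_j^2$, rounded up to a multiple of $1/U$, to counter $j$. Then subtract the $(2N+1)$-th largest counter from all counters, truncating at zero. Nothing is subtracted if $d\le2N$. Let $\delta$ be the sum of the subtracted values, let $W$ be the final set of positive counters, and put $v=\min\{1,2(\delta+\Lambda)/T\}$. Note that $|W|\le2N$.

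In both cases we set $H=\lceil12\sqrt{T(v+M/N)+\Lambda}\,\rceil$. A subscript $W$ denotes restriction to $W$, extended by zeros when needed.

**Algorithm 2** The sparse stochastic gradient algorithm.

Start with $\bar\theta=0$. Perform the following stage $J$ times on fresh samples, and then output $\bar\theta$.

1. Let $\hat G$ be the average of $(\langle\bar\theta,x\rangle-y)x_W$ over $T$ samples.
2. Set $\theta_0^{ag}=\bar\theta$ and $u_0=0$. Start a selector with the $2d$ indices $(j,\pm)$ and fee $\varphi=\lambda/G$.
3. For $t=1,\dots,T$, do the following.
   - Set $\theta_t^{md}=(1-\alpha_t)\theta_{t-1}^{ag}+\alpha_tu_{t-1}$.
   - Draw $s_t=\pm\frac{\Lambda T}{K}\mathbf e_j$ with probability $\frac K{\Lambda T}z_{t,(j,\pm)}$, and $s_t=0$ otherwise. After $3K$ nonzero draws, always take $s_t=0$.
   - Read $(x_t,y_t)$. Give the selector the rewards $r_{t,(j,\pm)}=\pm(y_t-\langle\theta_t^{md},x_t\rangle)x_{t,j}/G$ for $j\notin W$, and zero for $j\in W$.
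   - Put $\hat\nabla_t=\hat G+\langle\theta_t^{md}-\bar\theta,x_t\rangle x_{t,W}$ and
   $$u_t=\arg\min_{u\in\mathbb R^W,\ \|u\|_1\le1}\ \langle\hat\nabla_t,u\rangle+\lambda\|u\|_1+32N\|u-u_{t-1}\|_2^2 .$$
   - Set $\theta_t^{ag}=(1-\alpha_t)\theta_{t-1}^{ag}+\alpha_t(u_t+s_t)$.
4. Set $\bar\theta\leftarrow\theta_T^{ag}$.

The summands of $\hat G$ and the vectors $u_t$ are rounded toward zero to multiples of $U^{-10}$.

### C. The Convergence Rate

The next theorem describes Algorithm 2. Its proof is in Appendix B.

**Theorem 2.2:** Assume (a), (b) and (d), and let $2\Lambda\le N\le U$. Algorithm 2 uses $O(N\Lambda^2)$ bits, and every iterate has $O(N\Lambda)$ nonzero entries.

(i) If $\sum_{j>N}m_j\le M$ for some $M\in[0,d]$, then with screening

$$\mathbb E\,\mathcal E(\hat\theta)\le C\Lambda^4\Big(\frac Nn+\frac M{N^2}\Big).$$

(ii) If (c) holds, then without screening

$$\mathbb E\,\mathcal E(\hat\theta)\le C\Lambda^4\Big(\frac1N+\sqrt{\frac{1+M/N}{n}}\Big).$$

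The hypothesis in (i) is weaker than (c), since it places no condition on the $N$ largest second moments.

The following lower bound holds for all algorithms. It is proved in Appendix C.

**Theorem 2.3:** There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$ and $2k\le d'\le d$ be integers, let $0<\sigma\le1$, and let $0\le\lambda\le\sigma/8$. Suppose that

$$k^2>n\sigma^2\min\{1,S/d'\},\qquad\text{or that}\qquad d'=2k\ \text{ and }\ k>S .$$

Then every $S$-bit algorithm has $\mathbb E\,\mathcal E(\hat\theta)\ge c\sigma^2/k$ on some distribution that satisfies (a), (b) and (d), and has $|x_j|=\sigma$ for $j\le d'$ and $x_j=0$ for $j>d'$.

Together these give our main result. Let $\mathcal R(n,S)$ be the infimum over $S$-bit algorithms of the supremum of $\mathbb E\,\mathcal E(\hat\theta)$ over distributions satisfying (a)–(d). Define

$$k_*=\min\{S,\sqrt n,(Mn)^{1/3}\},\qquad \Phi=\min\Big\{\frac1{k_*},\frac M{k_*^2}\Big\}+\sqrt{\frac M{nS}} .$$

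The quantity $\Phi$ is within a factor of two of the expression in the abstract.

**Theorem 2.4:** If $S\ge C\Lambda^3$, then for every $\lambda\ge0$,

$$\mathcal R(n,S)\le C\Lambda^8\,\Phi .$$

If $d\ge C(M+k_*)$ and $0\le\lambda\le c\min\{1,\sqrt{M/k_*}\}$, then for every $S\ge1$,

$$\mathcal R(n,S)\ge c\min\{1,\Phi\}.$$

The lower bound covers every $\lambda\le cn^{-1/6}$. Some restriction on $\lambda$ is to be expected, because only features with $\mathbb Ex_j^2\ge\lambda^2$ can be active, and there are at most $M/\lambda^2$ of them.

The same algorithm is also optimal when the second moments decay faster.

**Corollary 2.5:** Fix $\beta>1$ and replace (c) by the condition $m_j\le j^{-\beta}$ for all $j$. Let $S\ge C\Lambda^3$, $d\ge C\sqrt n$ and $0\le\lambda\le c_\beta n^{-1/2}$. Up to constants and powers of $\Lambda$ that depend only on $\beta$, the minimax gap is

$$S^{-(1+\beta)}+n^{-(1+\beta)/(2+\beta)} .$$

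Both statements are proved in Appendix D.

## III. Comparisons with related work

Algorithm 2 keeps the three-sequence form of [6] and [1]. The recursion in [1] uses the exact gradient of $g$ and residuals at the unknown optimum, while ours uses only samples. We add the boundedness assumption (b). Bach and Moulines [13] obtained the rate $O(d/n)$ without a penalty. Flammarion and Bach [14] extended it to composite problems, with the error measured in $\|\cdot\|_\Sigma^2$. These methods store $d$ numbers. Theorem 2.2(i) with $N=d+2\Lambda$ recovers this order up to logarithms, and smaller values of $N$ show what remains possible with less memory.

The closest work on regression is that of Steinhardt and Duchi [7]. For estimating a $k$-sparse vector to L₂ error $\varepsilon$, they proved that $\Omega(kd/(S\varepsilon))$ samples are necessary. They also showed that $\tilde O(kd/(S\varepsilon^2))$ samples suffice when the covariance is the identity. Tai et al. [8] recover the weights of an L₂-regularized classifier from a sketch of size $\tilde O(\varepsilon^{-4})$. We study the objective gap, allow any correlations, and obtain matching bounds in which $M$ replaces $d$.

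The closest work to Theorem 2.1 is that of Peng and Rubinstein [11]. For $d$ experts and losses fixed in advance, they obtain regret $\tilde O(\sqrt{dn/S})$, matching the lower bound of [9]. Using their algorithm inside online gradient boosting [12] gives an error of order $(d/(nS))^{1/3}+1/S$ for smooth losses on the L₁ ball. Theorem 2.1 depends on second moments instead of the dimension, and it allows limited adaptivity. In return, its plays have L₁-norm up to $\Lambda$, which costs only logarithmic factors here.

Several ingredients come from earlier work.

- The ticket counters are a form of sample-and-hold for signed updates [17].
- Ordering the workers by position is modelled on the ordering of weak learners in [12]. Scouts resemble the passive experts of [11].
- The union bound over short transcripts is standard in adaptive data analysis [20].
- The gradient correction is that of streaming variance reduction [18]. Evaluating an online learner's gradients at a running average follows [19].
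- The tail estimate for the screening step is due to [16].
- Random sparsification is Maurey's method; see [21].
- The information argument in Appendix C follows [24], [7] and [25].

The first two terms of the rate are those suggested by convex aggregation [23] and by the entropy of convex hulls [22]. Our contribution is to attain them together in one pass, and to show that $\sqrt{M/(nS)}$ is the only further cost. We have not tried to optimize the powers of $\Lambda$.

## Appendix

We repeatedly use the following standard fact.

**Lemma A.1:** Let $\chi_1,\chi_2,\dots$ be a finite adapted sequence in $[0,1]$ with conditional means $\mu_1,\mu_2,\dots$. For $\gamma>0$, each of the inequalities

$$\sum\chi_k\le2\sum\mu_k+\gamma,\qquad \sum\mu_k\le2\sum\chi_k+2\gamma \tag{4}$$

fails with probability at most $e^{-\gamma}$.

*Proof.* By convexity, the conditional means of $e^{\chi_k}$ and $e^{-\chi_k}$ are at most $e^{2\mu_k}$ and $e^{-\mu_k/2}$. Apply Markov's inequality to the two resulting supermartingales. ∎

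### A. Proof of Theorem 2.1

Fix a phase and condition on everything before it. We analyze the phase without the safeguard, and show that the safeguard is not triggered on the good events below. Let $\tau$ be the last round of the phase. Let $\pi_{t,i}$ be the value of $\pi_i$ at the start of round $t$. Within the phase, $\sum_i(\pi_{t,i}-1)<N$.

*Step 1: the set of all tickets.* Call the tickets with a given $(a,i,l)$ a *column*. The column is *open* in round $t$ if $l\le\pi_{t,i}$. Write $w_t=w_{t,i}(a)$, and note that $w_t\le1\le H$.

By induction, the live tickets of a column have the counters $1/T,2/T,\dots,Z_t$ after round $t$, each exactly once. Here $Z_t=0$ before the column opens, and afterwards

$$Z_t=\min\{H,(Z_{t-1}+w_t)_+\}.$$

Indeed, old counters shift by $w_t$, and newborn tickets fill the places $1/T,\dots,w_t$.

Exactly $TO_t$ tickets of the column fire in round $t$, where $O_t=(Z_{t-1}+w_t-H)_+$. Since $Z_t+O_t\ge Z_{t-1}+w_t$, every interval $I$ of rounds in which the column is open satisfies

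$$\sum_{t\in I}w_t\le H+\sum_{t\in I}O_t. \tag{5}$$

We charge a ticket of index $i$ a *cost* $\rho_{t,i}$ if it is born in round $t$. We also charge it $\rho_{t,i}$ if it dies in round $t$ and its counter before that round was at most $\rho_{t,i}$. Each ticket costs at most $2$.

An open column has at most $2T\rho_{t,i}$ charges in round $t$. Let $V'$ be the part of $V$ belonging to this phase. The total cost of all tickets in the phase is then at most

$$2TQ\sum_{t,i}\pi_{t,i}\rho_{t,i}^2\le2TQ\,(V'+NH^2/64). \tag{6}$$

*Step 2: three good events.*

(E1) No two workers have the same position.

The expected number of workers at one position is at most $LDNT/Q$. So (E1) fails with probability at most $(LDNT)^2/Q=U^{-10}$.

Let $k_t$ be the number of live workers after round $t$. Under (E1), the prices at their positions are $p(0),\dots,p(k_t-1)$. A ticket can be live only if its price was below $H+1$. Hence $2^{(k_t-1)/N}<T(H+1)$, which gives $k_t\le N\Lambda$.

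For the second event, consider three statistics of a ticket at a round $t\le\tau$: whether it is live after round $t$, whether it has fired by round $t$, and half its cost up to round $t$.

(E2) For each $t\le\tau$ and each statistic, both inequalities (4) hold with $\gamma=N\Lambda$ in two cases. In the first, $\sum\chi_k$ is the sum over workers and $\sum\mu_k$ is $Lq$ times the sum over all tickets. In the second, $\sum\chi_k$ is the sum over scouts and $\sum\mu_k$ is $q$ times the sum over all tickets.

To prove this, fix an array in $\mathcal F$. Also fix a *schedule*, meaning a multiset of fewer than $N$ pairs $(t,i)$ that prescribes the increments of $\pi$. There are at most $U^{3N}(TD+1)^N\le U^{4N}$ choices.

Run step 3 of Algorithm 1 with this fixed array and schedule. The whole history of a ticket at position $a$ is then determined by the worker marks at positions below $a$. So Lemma A.1 applies when we reveal the marks in order of position.

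Up to round $\tau$, the actual phase coincides with one of these fixed runs. Its schedule consists of the scouts that fire before round $\tau$. A union bound shows that (E2) fails with probability at most $12TU^{4N}e^{-N\Lambda}\le12U^{-15}$.

(E3) Take any interval of rounds in the phase, and either one index or all indices together. Both inequalities (4) hold with $\gamma=\Lambda$, where $\sum\chi_k$ is the number of scouts that fire and $\sum\mu_k$ is $q$ times the number of tickets that fire.

Here we condition on worker marks satisfying (E1) and on the adversary's random bits. We reveal the scout mark of a ticket only when the ticket fires. That mark affects nothing earlier, so it is a fresh Bernoulli variable of mean $q$. By Lemma A.1, the probability that (E1) holds and (E3) fails is at most $2(D+1)T^2e^{-\Lambda}\le4U^{-18}$.

There are at most $T$ phases. Thus all three events hold in every phase with probability at least $1-U^{-2}$. We assume this from now on.

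By (E2), the number of live scouts is at most $(2/L)(2k_t+2N\Lambda)+N\Lambda\le2N\Lambda$. So the safeguard is never triggered.

*Step 3: the gain of the selector.* Consider a worker with position $a$ and index $i$, born in round $b$. It earns $r_{t,i}-\varphi$ in each round in which it is played. Charge it the price $p_t(a)$ for each round after which it is live.

Suppose that it dies or fires in round $t'$, with counter $\zeta$ just before that round. Its earnings minus its prices equal

$$\sum_{t=b}^{t'-1}\big(r_{t,i}-\varphi-p_t(a)\big)+r_{t',i}-r_{b,i}\ \ge\ \zeta+r_{t',i}-\rho_{b,i}.$$

If it fires, then $\zeta+r_{t',i}>H$. If it dies, then $\zeta+r_{t',i}$ is nonnegative unless $\zeta\le\rho_{t',i}$, and it is always at least $-\rho_{t',i}$. If the worker is still live after round $\tau$, the same calculation bounds its earnings minus its prices below by $-\rho_{b,i}$.

In all cases, earnings minus prices are at least $H\cdot\mathbf 1\{\text{fired}\}$ minus the cost.

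Let $X$ be the number of workers that fire, let $Y$ be the total cost of the workers, and put $P=\sum_tp(k_t)$. Sums over $t$ now range over the phase. Since $\sum_{k<k_t}p(k)=N(p(k_t)-1/T)$, summing over the workers gives

$$\sum_t\langle r_t-\varphi\mathbf 1,z_t\rangle\ge P-1+\frac{HX-Y}{N}. \tag{7}$$

From (6) and (E2),

$$\frac YN\le\frac{576\Lambda V'}{NH}+9\Lambda H+2\Lambda. \tag{8}$$

Suppose that the phase is complete, and let $F$ be the number of all tickets that fire. Then (E3) gives $qF\ge(N-\Lambda)/2\ge N/4$, and (E2) gives

$$X\ge LN/8-N\Lambda=17N\Lambda. \tag{9}$$

*Step 4: the gain of a fixed index.* Fix $i$ and let $\bar w_t=Q^{-1}\sum_aw_{t,i}(a)$. For an integer $0\le\ell\le\log_2N$, the rounds with $2^\ell\le\pi_{t,i}<2^{\ell+1}$ form an interval. Let $I$ be that interval without its last round.

Fewer than $2^\ell$ scouts of index $i$ fire during $I$. The columns of index $i$ with $l\le2^\ell$ are open throughout $I$. By (5) and (E3),

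$$\frac{2^\ell}{H}\Big(\sum_{t\in I}\bar w_t-H\Big)\le2\cdot2^\ell+2\Lambda .$$

The omitted round contributes at most $1$. Summing over $\ell$,

$$\sum_t\bar w_t\le\sum_\ell\big(3H+2^{1-\ell}\Lambda H+1\big)\le4H\log_2(2N)+4\Lambda H\le5\Lambda H .$$

Since $p_t(a)\le p(k_t)$, it follows that

$$\sum_t(r_{t,i}-\varphi)\le5\Lambda H+P+1. \tag{10}$$

The right side is nonnegative. It therefore also bounds the gain of any $z\ge0$ with $\|z\|_1\le1$.

*Step 5: summing over phases.* Subtract (7) from (10) and use (8). The regret in one phase is at most

$$17\Lambda H+\frac{576\Lambda V'}{NH}-\frac{HX}{N}.$$

In a complete phase, (9) shows that the last term cancels the first. Only the final phase can be incomplete. Summing over the phases gives (3). ∎

### B. Proof of Theorem 2.2

The cases in which we output $0$ are immediate, since $\mathcal E(0)\le1/2$. In the remaining cases $T\ge cn/\Lambda$, $K\ge2\Lambda$, $2dT<U$ and $H\le U$. So the selector's parameters are admissible.

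*Step 1: norms and memory.* Within a stage,

$$A_t\theta_t^{ag}=A_0\bar\theta+\sum_{t'\le t}(u_{t'}+s_{t'}),\qquad \sum_t\|s_t\|_1\le3\Lambda T,\qquad A_T=9A_0. \tag{11}$$

By induction over the stages, $\|\bar\theta\|_1\le4\Lambda$. All intermediate iterates then have L₁-norm at most $28\Lambda$. Hence all residuals are at most $G$ in absolute value, and all gaps are at most $G^2$.

Each stage adds at most $3K$ coordinates outside $W$. By (11), the entries of the iterates are rational numbers with $O(\Lambda)$ bits. This proves the claims on sparsity and memory.

*Step 2: screening.* Each counter loses at most $\delta$ in total, and all counters together lose at least $(2N+1)\delta$. The $N$ features with the largest second moments account for at most $N\delta$ of this loss. The other features lose at most their total weight, whose expectation is at most $TM+1$. Therefore $\mathbb E\delta\le(TM+1)/N$, and

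$$\mathbb Ev\le2M/N+4\Lambda/T. \tag{12}$$

A feature outside $W$ has total weight at most $\delta$. By Lemma A.1, except with probability $de^{-\Lambda}$,

$$\Sigma_{jj}\le v\ \text{ for all } j\notin W,\qquad\text{and hence}\qquad\sum_{j\notin W}\Sigma_{jj}\le M+Nv. \tag{13}$$

The exceptional event contributes $O(1/n)$ to the expected gap. Without screening, (13) follows from (b) and (c).

We now fix $W$ and $v$ satisfying (13), and analyze one stage conditionally on $\bar\theta$.

*Step 3: the basic inequality.* Write $\nabla_t=\nabla g(\theta_t^{md})$. We have $\theta_t^{ag}-\theta_t^{md}=(u_t-u_{t-1}+s_t)/A_t$. Expanding the quadratic $g$ around $\theta_t^{md}$ gives

$$
\begin{aligned}
A_tg(\theta_t^{ag})\le{}&A_{t-1}g(\theta_{t-1}^{ag})+g(\theta^*)-\tfrac12\|\theta_t^{md}-\theta^*\|_\Sigma^2\\
&+\langle\nabla_t,u_t+s_t-\theta^*\rangle+\frac{\|u_t-u_{t-1}+s_t\|_\Sigma^2}{2A_t}.
\end{aligned}
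$$

The block $\Sigma_{WW}$ has trace at most $2N$. So the last term is at most $2N\|u_t-u_{t-1}\|_2^2+(8/T)\|s_t\|_\Sigma^2$.

Indices with zero rewards never have live tickets, so $s_t$ is supported outside $W$. By (13), $\mathbb E\|s_t\|_\Sigma^2\le\Lambda^2Tv/K$. Adding the convex penalty and summing over $t$, we obtain

$$A_T\mathbb E\,\mathcal E(\theta_T^{ag})\le A_0\mathcal E(\bar\theta)+\mathbb E R_1+\mathbb E R_2+\frac{8\Lambda^2Tv}{K}-\frac12\sum_t\mathbb E\|\theta_t^{md}-\theta^*\|_\Sigma^2, \tag{14}$$

where

$$
\begin{aligned}
R_1&=\sum_t\Big[\langle\nabla_t,u_t-\theta_W^*\rangle+\lambda\|u_t\|_1-\lambda\|\theta_W^*\|_1+2N\|u_t-u_{t-1}\|_2^2\Big],\\
R_2&=\sum_t\Big[\langle\nabla_t,s_t-\theta_{W^c}^*\rangle+\lambda\|s_t\|_1-\lambda\|\theta_{W^c}^*\|_1\Big].
\end{aligned}
$$

*Step 4: the features outside $W$.* Each draw is nonzero with conditional probability at most $K/T$. By Lemma A.1, the limit of $3K$ draws is reached with probability at most $e^{-\Lambda}$.

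Until it is reached, the conditional mean of $s_{t,j}$ is $z_{t,(j,+)}-z_{t,(j,-)}$, and that of $\|s_t\|_1$ is $\|z_t\|_1$. For $j\notin W$, the conditional mean of $r_{t,(j,\pm)}$ is $\mp\nabla_{t,j}/G$. Let $z$ consist of the positive and negative parts of $\theta_{W^c}^*$. Then

$$\mathbb ER_2\le G\,\mathbb E\sum_t\langle r_t-\varphi\mathbf 1,z-z_t\rangle+1 .$$

Now condition on all samples of the stage. The array of rewards is then a function of the list of nonzero draws. There are at most $(2dT+1)^{3K}\le U^{3N}$ such lists. The draws depend only on the selector's plays and on independent random bits. We are therefore in the setting of Theorem 2.1, with $\rho_{t,(j,\pm)}=|x_{t,j}|\mathbf 1\{j\notin W\}$.

By (13) and Lemma A.1, except with probability $de^{-\Lambda}$,

$$\max_{j\notin W}\sum_tx_{t,j}^2\le2Tv+\Lambda\le H^2/64 .$$

Also $\mathbb EV\le2T(M+Nv)\le NH^2$. On the exceptional events the regret is at most $2T(1+\Lambda)$. Hence (3) gives

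$$\mathbb ER_2\le C\Lambda^2H. \tag{15}$$

*Step 5: the features in $W$.* If $W=\emptyset$, then $R_1=0$. Otherwise write

$$\hat\nabla_t=\nabla_{t,W}+\bar\xi+\xi_t,\qquad \bar\xi=\hat G-(\nabla g(\bar\theta))_W,$$

where $\hat G$ is taken before rounding. Given the past, $\xi_t$ has mean zero and

$$\mathbb E\|\xi_t\|_2^2\le2N\|\theta_t^{md}-\bar\theta\|_\Sigma^2\le4N\|\theta_t^{md}-\theta^*\|_\Sigma^2+8N\mathcal E(\bar\theta). \tag{16}$$

Optimality of $u_t$ gives

$$
\begin{aligned}
&\langle\hat\nabla_t,u_t-\theta_W^*\rangle+\lambda\|u_t\|_1-\lambda\|\theta_W^*\|_1\\
&\qquad\le32N\big(\|u_{t-1}-\theta_W^*\|_2^2-\|u_t-\theta_W^*\|_2^2-\|u_t-u_{t-1}\|_2^2\big)+O(U^{-2}).
\end{aligned}
$$

The last term covers the rounding, since both sides are $O(U)$-Lipschitz in $u_t$ for the L₁-norm. We also have

$$\langle\xi_t,u_{t-1}-u_t\rangle\le16N\|u_t-u_{t-1}\|_2^2+\frac{\|\xi_t\|_2^2}{64N}.$$

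Put $\Delta=\theta_T^{ag}-\theta^*$. By (11), $\sum_t(u_t-\theta_W^*)=A_T\Delta_W-A_0(\bar\theta-\theta^*)_W$. Using $\mathbb E\bar\xi=0$ and (16), we get

$$\mathbb ER_1\le CN+\frac1{16}\sum_t\mathbb E\|\theta_t^{md}-\theta^*\|_\Sigma^2+A_0\mathcal E(\bar\theta)+A_T\mathbb E|\langle\bar\xi,\Delta_W\rangle|. \tag{17}$$

The last term needs care, because the gap controls $\|\Delta\|_\Sigma$ but not $\|\Delta_W\|_\Sigma$. Let $\Gamma=\Sigma_{WW}+vI$ and $\eta=\Gamma^{-1}\bar\xi$. Define

$$\psi_j=v\Gamma^{-1}\mathbf e_j\ \ (j\in W),\qquad \psi_j=-\Gamma^{-1}\Sigma_{Wj}\ \ (j\notin W).$$

Direct expansion shows that

$$\langle\bar\xi,\Delta_W\rangle=\eta^\top\Sigma\Delta+\sum_{j=1}^d\langle\psi_j,\bar\xi\rangle\Delta_j .$$

For the first term, (2) gives $|\eta^\top\Sigma\Delta|\le\frac12\mathcal E(\theta_T^{ag})+\|\eta\|_\Sigma^2$. Moreover,

$$\mathbb E\|\eta\|_\Sigma^2\le\mathbb E\,\bar\xi^\top\Gamma^{-1}\bar\xi\le\frac{G^2\operatorname{tr}(\Gamma^{-1}\Sigma_{WW})}{T}\le\frac{2G^2N}{T}.$$

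For the second term, we claim that $\psi_j^\top\Gamma\psi_j\le v$ for every $j$. For $j\in W$ this follows from $\Gamma\succeq vI$. For $j\notin W$ it follows from the Schur complement bound $\Sigma_{jW}\Gamma^{-1}\Sigma_{Wj}\le\Sigma_{jj}$ and (13).

Consequently $\|\psi_j\|_\Sigma^2\le v$ and $\|\psi_j\|_2\le1$. Each $\langle\psi_j,\bar\xi\rangle$ is thus an average of $T$ independent centered variables with variance at most $G^2v$ and absolute value at most $2G\sqrt{2N}$. Bernstein's inequality and a union bound give

$$\mathbb E\max_j|\langle\psi_j,\bar\xi\rangle|\le CG\big(\sqrt{v\Lambda/T}+\sqrt N\,\Lambda/T\big).$$

Since $\|\Delta\|_1\le G$, we conclude that

$$\mathbb E|\langle\bar\xi,\Delta_W\rangle|\le\tfrac12\mathbb E\,\mathcal E(\theta_T^{ag})+C\Lambda^3\big(N/T+\sqrt{v/T}\big). \tag{18}$$

*Step 6: conclusion.* Insert (15), (17) and (18) into (14), and recall that $A_T=9A_0$. This gives

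$$\mathbb E\,\mathcal E(\theta_T^{ag})\le\frac49\mathcal E(\bar\theta)+C\Lambda^3\Big(\frac vN+\sqrt{\frac{v+M/N}{T}}+\frac{1+N\mathbf 1\{W\ne\emptyset\}}{T}\Big).$$

After $J$ stages, the initial gap contributes at most $1/n$, and the other terms form a geometric series.

Taking $v=1$ and $W=\emptyset$ proves (ii). For (i), average over the screening step using (12) and Jensen's inequality. Then use $2\sqrt{M/(NT)}\le M/N^2+N/T$ and $N\ge2\Lambda$. ∎

### C. Proof of Theorem 2.3

*Step 1: the distributions.* Put $\lambda'=\lambda/\sigma\le1/8$ and $\tau=\sigma/(4k)$. For $\mu_+\in[\lambda',1/4]$ and $s\in[k/2,2k]$, define

$$\tau_s=\frac{\mu_+-\lambda'}{1+(s-1)\mu_+^2},\qquad r_s=1-s\mu_+\tau_s .$$

The value $\tau_{k/2}$ is $0$ at $\mu_+=\lambda'$ and at least $\tau$ at $\mu_+=1/4$. By continuity, we may fix $\mu_+$ so that $\tau_{k/2}=\tau$. Then, for every $s\in[k/2,2k]$,

$$\tau/4\le\tau_s\le\tau,\qquad 7/8\le r_s\le r_{k/2},\qquad \mu_+r_s-(1-\mu_+^2)\tau_s=\lambda'. \tag{19}$$

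Let $\mu_-=\lambda'/r_{k/2}$. By (19), $0\le\mu_-<\mu_+$ and

$$\kappa:=\frac{\mu_+-\mu_-}{1-\mu_-^2}\le2\tau .$$

For $\omega\in\{0,1\}^{d'}$, let $\zeta_1,\dots,\zeta_{d'}$ be independent signs. The mean $\mu_j$ of $\zeta_j$ is $\mu_+$ if $\omega_j=1$, and $\mu_-$ otherwise. Set $y=1$ and $x=\sigma\zeta$, padded with zeros. In the variable $\vartheta=\sigma\theta\in\mathbb R^{d'}$, the objective is

$$\tfrac12(1-\langle\mu,\vartheta\rangle)^2+\tfrac12\sum_j(1-\mu_j^2)\vartheta_j^2+\lambda'\|\vartheta\|_1 .$$

Call $\omega$ *typical* if $s=\|\omega\|_1$ lies in $[k/2,2k]$. For typical $\omega$, the last identity in (19) and the bound $0\le\mu_-r_s\le\lambda'$ are the optimality conditions for $\vartheta^*=\tau_s\omega$. Hence $\|\theta^*\|_1\le1/2$, and (d) holds. By (2), $\mathcal E(\hat\theta)\ge\frac14\|\hat\vartheta-\tau_s\omega\|_2^2$.

*Step 2: reduction to testing.* Let $\hat\omega_j=\mathbf 1\{\hat\vartheta_j>\tau/8\}$. For typical $\omega$, each wrong entry of $\hat\omega$ contributes at least $\tau^2/256$ to this lower bound on the gap.

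Draw the $\omega_j$ independently with mean $k/d'\le1/2$, and let $I$ be uniform on $[d']$. Suppose, for a contradiction, that the expected gap is at most $k\tau^2/25600$ for every typical $\omega$. Then

$$\Pr(\hat\omega_I\ne\omega_I,\ \omega\text{ typical})\le\frac k{100\,d'} .$$

For large $k_0$, Chebyshev's inequality shows that $\omega$ is typical with probability at least $0.95$, given either value of $\omega_I$. Therefore

$$\Pr(\hat\omega_I\ne\omega_I\mid\omega_I=0)\le\tfrac1{10},\qquad\Pr(\hat\omega_I\ne\omega_I\mid\omega_I=1)\le\tfrac1{10}. \tag{20}$$

If $d'=2k$, the entries of $\omega$ are independent fair bits. By (20) and Fano's inequality, the final state carries at least $2k(1-h_2(1/10))>k$ bits of information about $\omega$, where $h_2$ is the binary entropy. This is impossible when $k>S$, which settles the second case.

*Step 3: the information in one sample.* Let $P_\omega$ be the law of the sequence of states. By (20), the total variation distance between $P_\omega$ and $P_{\omega+\mathbf e_I}$ has mean at least $4/5$ given $\omega_I=0$. Pinsker's and Jensen's inequalities give

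$$1\le\mathbb E\big[\mathrm{KL}(P_\omega\|P_{\omega+\mathbf e_I})\,\big|\,\omega_I=0\big]\le\frac2{d'}\max_\omega\sum_{j:\,\omega_j=0}\mathrm{KL}(P_\omega\|P_{\omega+\mathbf e_j}). \tag{21}$$

Fix $\omega$, a time and a current state. Let $p_w$ be the probability that the next state is $w$, and put $\nu_w=\mathbb E[\zeta-\mu\mid w]$. Changing $\omega_j$ from $0$ to $1$ multiplies the probability of $\zeta$ by $1+\kappa(\zeta_j-\mu_-)$. It therefore multiplies $p_w$ by $1+\kappa\nu_{w,j}$.

We have $\sum_wp_w\nu_w=0$, and $-\ln(1+a)\le-a+a^2$ for $|a|\le1/2$. So the divergences at this step, summed over $j$, are at most $\kappa^2\sum_wp_w\|\nu_w\|_2^2$.

By Jensen's inequality and Hoeffding's lemma,

$$p_we^{\|\nu_w\|_2^2}\le\mathbb Ee^{\langle\nu_w,\zeta-\mu\rangle}\le e^{\|\nu_w\|_2^2/2}.$$

Thus $\|\nu_w\|_2^2\le2\ln(1/p_w)$, and so $\sum_wp_w\|\nu_w\|_2^2\le2S$. The same sum is at most $\mathbb E\|\zeta-\mu\|_2^2\le d'$.

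The chain rule over the $n$ samples turns (21) into

$$1\le16n\tau^2\min\{1,S/d'\}=\frac{n\sigma^2}{k^2}\min\{1,S/d'\}.$$

This contradicts the hypothesis of the first case. In both cases, some typical $\omega$ has expected gap above $k\tau^2/25600=c\sigma^2/k$. ∎

### D. Proof of Theorem 2.4 and Corollary 2.5

*Upper bound.* For $n<C\Lambda^2$, the output $0$ suffices. Otherwise let $N_S=\lfloor cS/\Lambda^2\rfloor\ge2\Lambda$, with $c$ small enough that Algorithm 2 fits in $S$ bits whenever $N\le N_S$.

If $k_*\le M$, apply Theorem 2.2(ii) with $N=\min\{N_S,U\}$. The claim follows because $1/k_*\ge\max\{1/S,n^{-1/2}\}$.

If $k_*>M$, apply Theorem 2.2(i) with $N=\max\{2\Lambda,\min\{N_S,\lceil k_*\rceil\}\}$. Then $M/N^2\le C\Lambda^4M/k_*^2$. Since $k_*^3\le Mn$, we also have $N/n\le C\Lambda M/k_*^2$.

*Lower bound.* First take $k=\max\{k_0,\lceil2k_*\rceil\}$, $d'=2k$ and $\sigma^2=\min\{1,M/d'\}$. Then (c) holds. At least one of $k>S$, $k^2>n$ and $k^3>Mn$ is true, so Theorem 2.3 applies. It gives

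$$\mathcal R(n,S)\ge c\min\{1/k_*,M/k_*^2\}. \tag{22}$$

It remains to treat the term $\epsilon=\sqrt{M/(nS)}$.

Suppose that $S\ge M$. Then $\epsilon\le n^{-1/2}\le1/k_*$. Also $k_*^4\le MnS$, so $\epsilon\le M/k_*^2$. Hence (22) suffices.

Suppose that $S<M$, and put $k=\max\{k_0,\lceil2/\epsilon\rceil\}$. If $2k>M$, then $\min\{1,\epsilon\}\le C/M\le C/k_*$, and (22) again suffices. If $2k\le M$, apply Theorem 2.3 with $d'=\lceil M\rceil$ and $\sigma^2=M/d'\ge1/2$. Its hypothesis holds because $n\sigma^2S/d'\le\epsilon^{-2}<k^2$. It gives $\mathcal R(n,S)\ge c\min\{1,\epsilon\}$.

In each application, the assumptions on $d$ and $\lambda$ ensure that $d'\le d$ and $\lambda\le\sigma/8$. This proves Theorem 2.4.

*The corollary.* Let $k_\beta=\min\{S,n^{1/(2+\beta)}\}$. The claimed rate is of order $k_\beta^{-1-\beta}$.

For the upper bound, use Theorem 2.2(i) with $N=\max\{2\Lambda,\min\{N_S,\lceil k_\beta\rceil\}\}$ and $M=\min\{d,N^{1-\beta}/(\beta-1)\}$.

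For the lower bound, use Theorem 2.3 with $k=\max\{k_0,\lceil2k_\beta\rceil\}$, $d'=2k$ and $\sigma^2=(2k)^{-\beta}$. Either $k>S$ or $k^2>n\sigma^2$, and $\sigma^2/k$ has the required order. ∎
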